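# Replacing the Complete Graph in Distance and Bearing Rigidity: Sharp Connectivity Bounds in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verginis, Zelazo, and Dimarogonas express the internal forces of rigid cooperative manipulation through the distance and bearing rigidity matrix of the complete graph. This paper determines how far completeness can be relaxed to connectivity, if the result is to hold at every configuration with no four agents coplanar. Each arc carries a distance and a body-frame bearing. For $k\ge6$, every strongly $k$-connected graph on fewer than $2k^2$ agents is infinitesimally rigid at all such configurations and yields the same internal forces as the complete graph. Counterexamples exist for every team size from $2k^2$ on. We then consider continuous deformations, under the same assumption on the positions. With mutual sensing and $k\ge19$, the smallest deformable $k$-connected team has exactly $k2^k$ agents. When one-way sensing is allowed, it has $(4+o(1))k^2$ agents.

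**Index Terms.** Cooperative manipulation, infinitesimal rigidity, graph connectivity, overconstrained linkages.

## I. Introduction

Robots that carry a common object can load it with forces that produce no motion, and regulating these internal forces is a basic task of cooperative manipulation [1], [2]. Verginis, Zelazo, and Dimarogonas [1] approach it through *distance and bearing (D&B) rigidity* in $\mathsf{SE}(3)$. Their central result is the identity
$$
\operatorname{null}(G)=\operatorname{range}(\mathcal R_{\mathcal G}^\top) \tag{1}
$$
between the grasp matrix $G$ and the rigidity matrix $\mathcal R_{\mathcal G}$. It is proved for the complete graph at every nondegenerate configuration. They remark that other topologies can also encode the rigid body motions.

If all non-collinear configurations are admitted, no arc $(i,j)$ can be dropped: when all agents except $j$ lie on a line, agent $i$ can then spin about it. At generic configurations, on the other hand, little connectivity is needed. With mutual sensing, D&B frameworks are molecular frameworks, whose generic rigidity was characterized by Katoh and Tanigawa [3]. Four-connectivity even gives generic affine rigidity [4], and constant connectivity suffices for generic bar frameworks as well [5].

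Grasping points, however, are dictated by the object and need not be generic. We therefore ask for guarantees at *every* configuration in **general position**, meaning that no four agents are coplanar. The closest worst-case result that we know is due to Raz and Solymosi [6]. They show that a planar bar framework with $n$ joints, no three collinear, and $Cn^{3/2}\log n$ bars has a rigid part, for an absolute constant $C$.

Our contribution consists of the three results below. Each gives the least number of agents in a strongly $k$-connected framework in general position that fails in the indicated way.

| Failure | Sensing | Least number of agents |
|---|---|---|
| Identity (1) fails | mutual or one-way | $2k^2$, for $k\ge6$ |
| Continuous deformation | mutual | $k2^k$, for $k\ge19$ |
| Continuous deformation | one-way allowed | between $4k^2-O(k\log k)$ and $4k^2$ |

Several ingredients come from earlier work. The hypercube linkage behind the second row is due to Hegedüs, Schicho, and Schröcker [7]. We show that it can be put in general position and that the resulting framework is extremal. Our lower bounds for deformations examine poles of a complexified motion, an idea from bond theory [8] and flexible labelings [9]. They use the recursion over matching cuts familiar from hypercube isoperimetry [10]. The example for the first row adapts Lenz's unit-distance construction [11] to twists. Replacing vertices by cliques is a standard device [12].

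Section II collects background, and Section III recalls the manipulation model. Section IV studies non-rigid frameworks in general position. Section V proves the main results, Section VI discusses them, and Section VII concludes.

## II. Preliminaries

Logarithms are in base 2, and $x_+=\max\{x,0\}$. Throughout, $k\ge3$.

A directed graph $\mathcal G=(\mathcal N,\mathcal E)$ on $N>k$ nodes is *strongly $k$-connected* if it remains strongly connected after any fewer than $k$ nodes are deleted. It is *symmetric* if every arc comes with its reverse. We then regard it as undirected and call it $k$-connected.

For $N\ge4$ points in general position, no three are collinear and no two distinct pairs span parallel lines. We use the following standard facts.

1) A triangle-free simple graph on $q$ vertices has at most $\lfloor q^2/4\rfloor$ edges (Mantel's theorem).

2) A non-isolated point of a real algebraic set is the initial point of a nonconstant analytic path in the set whose coordinates are algebraic functions [13, Prop. 8.1.13].

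3) The function $F(x,y)=(x+y)\log(x+y)-x\log x-y\log y$ is increasing in each variable, concave, and homogeneous of degree one. Hence it is superadditive. Moreover, $F(1,1)=2$ and $F(1,2)=3\log3-2>11/4$.

4) Call $w\in\mathbb C^3\setminus\{0\}$ *isotropic* if $w^\top w=0$. Isotropic vectors with $w^\top w'=0$ are parallel. A real vector $y$ with $w^\top y=0$ is parallel to the nonzero vector $\operatorname{Re}w\times\operatorname{Im}w$.

5) Dual quaternions with nonzero real norm represent rigid displacements, and multiplication represents composition [7], [8]. Oriented lines correspond to the pure dual quaternions $L$ with $L\cdot L=1$, where dot and cross products are taken over the dual numbers. Conjugation by an invertible dual quaternion maps lines to lines, and $LL'-L'L=2L\times L'$. Two lines are skew exactly when $L\cdot L'$ has nonzero dual part. For real $a$ and $b\ne0$, the element $a+bL$ is a nontrivial rotation about $L$.

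## III. Cooperative Manipulation Modeling

Agent $i$ has pose $(p_i,R_i)\in\mathsf{SE}(3)$ and velocity $v_i=(\dot p_i,\omega_i)$. An arc $(i,j)$ fixes the distance to $j$ and the bearing of $j$ in the frame of $i$. Equivalently, it fixes $R_i^\top(p_j-p_i)$. In [1], distances are listed only for arcs with $i<j$, to avoid repetition. We attach one to every arc, which makes no difference for symmetric graphs.

The rigidity matrix $\mathcal R_{\mathcal G}$ is the differential of these measurements. Its nullspace is given by
$$
\dot p_j=\dot p_i+\omega_i\times(p_j-p_i),\qquad (i,j)\in\mathcal E. \tag{2}
$$
The range of $G^\top$ is the six-dimensional space of rigid body motions of the whole team. The framework is *infinitesimally rigid* if (2) has no other solutions. This is equivalent to (1).

The agents obey $M\dot v+Cv+g=u-h$, where $M$ is positive definite, $u$ is the input, and $h$ is the interaction force. Put $\alpha=M^{-1}(u-Cv-g)$ and
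$$
h_{\mathcal G}=M^{1/2}\big(\mathcal R_{\mathcal G}M^{-1/2}\big)^\dagger\big(\dot{\mathcal R}_{\mathcal G}v+\mathcal R_{\mathcal G}\alpha\big). \tag{3}
$$
The internal force $h_{\rm int}$ of [1] is (3) for the complete graph.

A framework is *mobile* if its configuration is not isolated among those with the same measurements and the same pose of agent 1. By Fact 2, this means that it deforms continuously. An infinitesimally rigid framework is not mobile.

## IV. Distance and Bearing Rigidity in General Position

We treat infinitesimal and continuous deformations together. Given a nontrivial solution of (2), let
$$
\xi_i(z)=\dot p_i+\omega_i\times(z-p_i).
$$
Given a mobile framework, take a path as in Fact 2 and let $\xi_i(z)$ be the trajectory
$$
t\mapsto p_i(t)+Q_i(t)(z-p_i),\qquad Q_i(t)=R_i(t)R_i(0)^\top,
$$
where $p_i=p_i(0)$. In both cases the $\xi_i$ are not all equal, and
$$
\xi_i(p_j)=\xi_j(p_j),\qquad (i,j)\in\mathcal E. \tag{4}
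$$
We call $(\xi_i)$ an *infinitesimal flex* or a *continuous flex*, respectively.

Partition the agents into *classes* $C_1,\dots,C_m$, $m\ge2$, according to the value of $\xi_i$. Write $\xi_a$ and $Q_a$ for the common values on $C_a$. The *body* of class $a$ is
$$
B_a=\{j:\xi_a(p_j)=\xi_j(p_j)\},\qquad K_a=|B_a|.
$$
By (4), it contains $C_a$ and all out-neighbors of $C_a$. Two agents are *linked* if some body contains both.

**Lemma 1.** *For either kind of flex in general position:*

1. *Two bodies of different classes share at most two agents.*
2. *An agent outside $B_a$ is linked to at most two agents of $B_a$.*
3. *If $\mathcal G$ is strongly $k$-connected, then $K_a\ge|C_a|+k$. In particular, $\sum_aK_a\ge N+mk$.*

*Proof.* 1) A rigid motion, finite or infinitesimal, is determined by its values at three non-collinear points.

2) Suppose that $j\notin B_a$ is linked to three agents $l\in B_a$. In the infinitesimal case, $\dot p_j-\xi_a(p_j)$ is orthogonal to the three independent vectors $p_j-p_l$, so it vanishes. In the continuous case, view the motion from the frame moving with $\xi_a$. There $j$ keeps its distances to three fixed non-collinear points, so by continuity it is at rest. Both cases give $j\in B_a$, a contradiction.

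3) Every body has at least $k+1$ agents, so part 1 gives $B_a\ne\mathcal N$. Deleting $B_a\setminus C_a$ destroys all paths from $C_a$ to $\mathcal N\setminus B_a$. ∎

Continuous flexes obey a further restriction. The classes can be split so that the constraints across the split involve one distinguished direction in each class.

**Lemma 2.** *Consider a continuous flex and a set $\mathcal S$ of classes whose rotations $Q_a$ are not all equal. There are two disjoint nonempty subsets of $\mathcal S$, each of which, denoted by $T$, has the following property. There exist nonzero vectors $n_a\in\mathbb R^3$, $a\in\mathcal S$, such that for all $a\in T$, all $b\in\mathcal S\setminus T$, and all constant real vectors $y,z,y_c$:*

1. *If $(Q_ay)^\top Q_bz$ is constant, then $y\parallel n_a$ or $z\parallel n_b$.*
2. *If $Q_ay=Q_by$, then $y\parallel n_a$ and $y\parallel n_b$.*
3. *If $Q_bz=\sum_{c\in T}Q_cy_c$, then $z\parallel n_b$.*

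*Proof.* Since $Q_a(0)=I$, some product $Q_a^\top Q_b$ has a nonconstant entry. The entries of the $Q_a$ generate a function field of one variable over $\mathbb C$. Choose a pole of that entry, and expand all functions as Laurent series in a local parameter there.

Let $d(a,b)\ge0$ be the largest pole order among the entries of $Q_a^\top Q_b$. The condition $d(a,b)=0$ is an equivalence relation. If $d(a,b)>0$, orthogonality shows that the leading coefficient $A$ satisfies $A^\top A=AA^\top=0$. By Fact 4, $A$ is the outer product of two isotropic vectors.

Choose $a_0,b_0\in\mathcal S$ maximizing $d$. The two subsets are their equivalence classes. By symmetry, it suffices to treat the class $T$ of $a_0$.

For $b\notin T$, write the leading coefficient of $Q_{a_0}^\top Q_b$ as $u_bw_b^\top$. If $u_b^\top u_{b_0}\ne0$, then
$$
Q_b^\top Q_{b_0}=(Q_{a_0}^\top Q_b)^\top(Q_{a_0}^\top Q_{b_0})
$$
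has pole order $d(a_0,b)+d(a_0,b_0)$, contradicting maximality. Thus all $u_b$ are parallel, and after rescaling they equal one vector $u_*$.

For $a\in T$, the matrix $Q_a^\top Q_{a_0}$ has a complex orthogonal value $O_a$ at the chosen point. Put $w_a=O_au_*$. For $a\in T$ and $b\notin T$, the matrix $Q_a^\top Q_b$ then has a pole with leading coefficient $w_aw_b^\top$. Define $n_a=\operatorname{Re}w_a\times\operatorname{Im}w_a$ for every $a\in\mathcal S$.

In part 1, the absence of a pole gives $(y^\top w_a)(w_b^\top z)=0$. In part 2, both $Q_a^\top Q_by$ and $y^\top Q_a^\top Q_b$ are constant, so $w_b^\top y=w_a^\top y=0$. In part 3, the vector $Q_{a_0}^\top Q_bz$ has no pole, so $w_b^\top z=0$. Fact 4 completes the proof. ∎

The next lemma turns hinged structures into D&B frameworks.

**Lemma 3.** *Let $H$ be a $k$-regular, $k$-edge-connected graph on $m$ vertices. Suppose that each vertex $a$ carries a rigid motion $\xi_a$, all infinitesimal or all continuous. Suppose also that each edge $ab$ carries a line on which $\xi_a=\xi_b$, and that these lines are pairwise skew. Then, for every $N\ge km$, there is a symmetric $k$-connected framework on $N$ agents in general position in which (4) has a solution taking exactly the values $\xi_a$.*

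*Proof.* Replace each vertex $a$ by a clique of $k$ agents with motion $\xi_a$, one agent for each incident edge. Join the two agents of each edge of $H$, and place both on its line. Add the remaining $N-km$ agents to one clique. Orientations are arbitrary. Then (4) holds.

Deleting fewer than $k$ agents leaves every clique nonempty and destroys fewer than $k$ edges of $H$. The graph is therefore $k$-connected.

For general position, it suffices to show that no coplanarity determinant vanishes identically as the agents slide along their lines. For two pairs on two lines, this is skewness. Otherwise, order the four agents so that the third and fourth are alone on their lines $\ell_3,\ell_4$. Choose $p_1$ arbitrarily, $p_2$ off the plane through $p_1$ and $\ell_4$, and $p_3$ off the line $p_1p_2$. Skewness permits these choices. The plane $p_1p_2p_3$ does not contain $\ell_4$, so $p_4$ can be chosen off it. Finally, place the remaining agents one at a time, off all planes spanned by earlier agents. ∎

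## V. Main Results

### A. The Range-Nullspace Relation and Internal Forces

**Theorem 1.**

1. *Let $k\ge6$ and $N<2k^2$. Every strongly $k$-connected framework on $N$ agents in general position is infinitesimally rigid.*
2. *Let $k\ge3$ and $N\ge2k^2$. Some symmetric $k$-connected framework on $N$ agents in general position is not infinitesimally rigid.*

The first part rests on an inequality at a single agent.

**Proposition 1.** *Consider a flex of a strongly $k$-connected framework in general position, with $k\ge6$. Suppose that agent $j$ lies in $r_j$ bodies, whose union has $D_j$ agents. Then*
$$
\sum_{a:\,j\in B_a}\Big(D_j-K_a+2+\frac{4k^2}{K_a}\Big)\ge8k(r_j-1). \tag{5}
$$

*Proof.* Take any $q$ of these bodies as the vertices of an auxiliary graph. For every agent $l\ne j$, join those containing $l$ by a path with edges labeled $l$. By Lemma 1(1), this graph is simple.

It is also triangle-free. Suppose that two edges of a triangle have label $l$. Then all three bodies contain $l$, so the third edge has label $l$ too, which is impossible in a path. Suppose instead that a triangle $abc$ has three different labels. The label of $bc$ lies outside $B_a$ by Lemma 1(1). Yet it is linked to $j$ and to the other two labels, contradicting Lemma 1(2).

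The union of the $q$ bodies has size $\sum K_a-(q-1)$ minus the number of auxiliary edges. By Fact 1, the mean of the corresponding $q$ summands in (5) is therefore at least
$$
\beta_q=\min_{K\in\mathbb Z,\ K\ge k+1}\Big((q-1)K+\frac{4k^2}{K}\Big)-q+3-\lfloor q^2/4\rfloor .
$$
We check that $\beta_q\ge8k(1-1/q)$ for $2\le q\le7$, and that $\beta_8\ge8k$.

The arithmetic-geometric mean inequality gives $\beta_2\ge4k$ and $\beta_4\ge4\sqrt3\,k-5\ge6k$. For $k\ge7$, it also gives $\beta_3\ge4\sqrt2\,k-2\ge16k/3$. For $k=6$, the bound $\beta_3\ge32$ amounts to $(K-8)(K-9)\ge0$, which holds for integers.

For $q\ge5$, use $4k^2/K\ge8k-4K$ and $K\ge k+1$ to obtain
$$
\beta_5\ge8k-8,\quad \beta_6\ge9k-11,\quad \beta_7\ge10k-14,\quad \beta_8\ge11k-18.
$$
For $k\ge6$, these are at least $32k/5$, $20k/3$, $48k/7$, and $8k$, respectively.

Inequality (5) is trivial for $r_j=1$. For $2\le r_j\le7$, take $q=r_j$. For $r_j\ge8$, average over all choices of eight bodies. ∎

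*Proof of Theorem 1.* 1) Suppose that a flex exists. Counting linked pairs with exactly one agent in $B_a$, Lemma 1(2) gives
$$
\sum_{j\in B_a}(D_j-K_a)\le2(N-K_a).
$$
Sum (5) over all agents and apply Lemma 1(3):
$$
m(2N+4k^2)\ \ge\ 8k\Big(\sum_aK_a-N\Big)\ \ge\ 8k^2m.
$$
Hence $N\ge2k^2$.

2) For $1\le i,j\le k$, let $a_i$ and $b_j$ be the horizontal unit vectors at angles $i/k^2$ and $-j/k$. Assign to the two sides of the complete bipartite graph $\mathcal K_{k,k}$ the screw fields
$$
z\mapsto a_i\times z+a_i,\qquad z\mapsto b_j\times z-b_j .
$$
Their difference is $(a_i-b_j)\times z+(a_i+b_j)$. The vector $a_i-b_j$ is nonzero and orthogonal to $a_i+b_j$. The difference thus vanishes on the line with Plücker coordinates $(a_i-b_j,\ a_i+b_j)$.

The lines of $(i,j)$ and $(i',j')$ are coplanar exactly when their reciprocal product vanishes. This product is
$$
2\big(a_i^\top a_{i'}-b_j^\top b_{j'}\big)=2\Big(\cos\frac{i-i'}{k^2}-\cos\frac{j-j'}{k}\Big).
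$$
It vanishes only if $|i-i'|=k|j-j'|$, which forces $(i,j)=(i',j')$. Lemma 3 applies with $m=2k$. ∎

**Corollary 1.** *Let the agents rigidly grasp an object. Under the assumptions of Theorem 1(1), $h_{\mathcal G}=h_{\rm int}$ for all inputs. For the frameworks of Theorem 1(2) and every positive definite $M$, there are inputs at rest for which $h_{\mathcal G}=0$ while $\|h_{\rm int}\|$ is arbitrarily large.*

*Proof.* Along a rigid motion of the team, $\dot{\mathcal R}_{\mathcal G}v=-\mathcal R_{\mathcal G}\dot v$. Hence (3) equals $M^{1/2}\Pi M^{1/2}(\alpha-\dot v)$, where $\Pi$ projects orthogonally onto the complement of $M^{1/2}\operatorname{null}(\mathcal R_{\mathcal G})$. This depends on the graph only through the nullspace, which proves the first claim.

For the second, the nullspace has dimension at least seven, so it contains some $w\ne0$ with $GMw=0$. Take $v=0$ and $u=g+Mw$. Then $\alpha=w$, so $h_{\mathcal G}=0$ and $h_{\rm int}=Mw$. The vector $w$ can be scaled freely. ∎

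### B. Mobility under Mutual Sensing

**Theorem 2.** *Let $k\ge3$.*

1. *Every mobile symmetric $k$-connected framework in general position satisfies*
$$
N\ge\min\{k,\,2^{(k-2)/4}\}\,2^k .
$$
*The right side is at least $k2^k/3$, and it equals $k2^k$ for $k\ge19$.*
2. *Such a framework exists for every $N\ge k2^k$.*

Fix a continuous flex of a symmetric framework in general position. Let $H$ be the graph obtained by contracting each class to a vertex and discarding loops. An edge $ij$ between classes $a$ and $b$ has both ends in $B_a\cap B_b$. Thus $H$ is simple by Lemma 1(1), and
$$
Q_a(p_j-p_i)=Q_b(p_j-p_i). \tag{6}
$$
Also $Q_a\ne Q_b$, because the distinct motions $\xi_a,\xi_b$ agree at a point.

For a set $\mathcal S$ of classes, let $e(\mathcal S)$ and $\deg_{\mathcal S}$ denote the edge count and the degrees in $H[\mathcal S]$. To account for classes consisting of a single agent, put
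$$
\zeta(\mathcal S)=\sum_{a\in\mathcal S,\ |C_a|=1}(\deg_{\mathcal S}a-2)_+ .
$$

**Proposition 2.** *Every nonempty set $\mathcal S$ of classes satisfies*
$$
2e(\mathcal S)+\tfrac14\zeta(\mathcal S)\le|\mathcal S|\log|\mathcal S|. \tag{7}
$$

*Proof.* We use induction on $|\mathcal S|$. A single class is trivial, and the inequalities for different components can be added. So let $H[\mathcal S]$ be connected, with at least two vertices.

Call a class *active* if it consists of one agent and has degree at least three in $H[\mathcal S]$. Of the two sets in Lemma 2, choose a set $T$ containing at most half of the active classes.

By (6) and Lemma 2(2), all edges between $T$ and $\mathcal S\setminus T$ at a given class are parallel. General position implies that these edges form a matching in $H$.

Let $\mathcal S_1$ be a component of $H[T]$, and let $\mathcal S_2=\mathcal S\setminus\mathcal S_1$. The edges between them, called *cut edges*, belong to this matching. Let $c$ be their number. Call a class of $\mathcal S_2$ *free* if it meets no cut edge, and let $f$ count the free classes. Then
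$$
|\mathcal S_1|\ge c,\qquad|\mathcal S_2|=c+f .
$$

Put $U=\bigcup_{a\in\mathcal S_1}B_a$. We claim that
$$
|B_b\cap U|\le2,\qquad b\in\mathcal S\setminus T. \tag{8}
$$
Let $i,j\in B_b\cap U$. Since $H[\mathcal S_1]$ is connected, we can pass from $i$ to $j$ in steps that each stay within a body of $\mathcal S_1$. Adding the steps expresses $p_j(t)-p_i(t)=Q_b(p_j-p_i)$ as $\sum_{a\in\mathcal S_1}Q_ay_a$, with constant real $y_a$. Lemma 2(3) gives $p_j-p_i\parallel n_b$. No three agents are collinear, so (8) follows.

Let $s$ count the active classes of $\mathcal S_2$ that meet a cut edge, and let $\{j\}$ be one of them. Then $j\in U$. By the matching property, $\{j\}$ has at least two neighbors $b$ in $\mathcal S\setminus T$, and $j\in B_b$ for each.

Every such $b$ is free. Otherwise $B_b\cap U$ would contain $j$ and both ends of the cut edge at $b$, contradicting (8). By (8) again, each such $b$ is adjacent to at most two of these $s$ classes. Hence $s\le f$.

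It follows that $\mathcal S_2$ has at most $s+f\le2f$ active classes. By the choice of $T$, so does $\mathcal S_1$. The difference
$$
\Delta=\zeta(\mathcal S)-\zeta(\mathcal S_1)-\zeta(\mathcal S_2)
$$
counts the active classes that meet a cut edge. Thus $\Delta\le2f+s\le3f$ and $\Delta\le2c$. With $\rho=\min\{c,f\}$, we have $\Delta\le3\rho$, and Fact 3 gives
$$
F(|\mathcal S_1|,|\mathcal S_2|)\ge F(c,c+\rho)\ge(c-\rho)F(1,1)+\rho F(1,2)\ge2c+\tfrac14\Delta .
$$
Adding (7) for $\mathcal S_1$ and $\mathcal S_2$ completes the induction. ∎

*Proof of Theorem 2.* 1) Since $\mathcal G$ is $k$-edge-connected, every class has degree at least $k$ in $H$. A class with $q$ agents, $2\le q\le k-1$, has degree at least $q(k+1-q)\ge2k-2$. A class with one agent contributes at least $k-2$ to $\zeta$.

Let $\sigma$ be the fraction of classes with fewer than $k$ agents. Applying (7) to all $m$ classes gives $\log m\ge k+\sigma(k-2)/4$. By the weighted arithmetic-geometric mean inequality,
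$$
N\ge m\big(\sigma+(1-\sigma)k\big)\ge mk^{1-\sigma}\ge2^k\big(2^{(k-2)/4}\big)^\sigma k^{1-\sigma}.
$$
This proves the bound. Over the integers $k\ge3$, the ratio $2^{(k-2)/4}/k$ has its minimum $1/3$ at $k=6$, and it exceeds one for $k\ge19$.

2) We construct the hypercube linkage of [7] in a form that lets us make all its axes skew.

Choose lines $L_1,\dots,L_k$ that are pairwise skew and pairwise non-perpendicular. For distinct reals $\lambda_i$ and small real $\eta$, put $q_i=\lambda_i+\eta L_i$. A polynomial $P=\sum c_n\tau^n$ over the dual quaternions is evaluated as $P(q)=\sum c_nq^n$.

For $S\subseteq\{1,\dots,k\}$, let $P_S$ be the monic polynomial of degree $|S|$ with $P_S(q_j)=0$ for all $j\in S$. At $\eta=0$, these conditions form a nonsingular Vandermonde system, with solution $\pi_S=\prod_{j\in S}(\tau-\lambda_j)$. Hence $P_S$ exists, is unique, and is analytic in $\eta$ near zero.

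For $i\notin S$, the value $P_S(q_i)$ is invertible, so we can define the line
$$
L_{S,i}=P_S(q_i)\,L_i\,P_S(q_i)^{-1}.
$$
The polynomial $(\tau-q')P$ takes the value $P(q)q-q'P(q)$ at $q$. By uniqueness,
$$
P_{S\cup\{i\}}=(\tau-\lambda_i-\eta L_{S,i})\,P_S. \tag{9}
$$
Thus $t^{|S|}P_S(1/t)$ is a product of rotations and equals $1$ at $t=0$. Let $\xi_S$ be the inverse displacement. By (9), the motions $\xi_S$ and $\xi_{S\cup\{i\}}$ agree on $L_{S,i}$, and they differ whenever $t\eta\ne0$.

It remains to make these lines pairwise skew. Since $L_{S,i}=L_i+O(\eta)$, lines with different indices $i$ are skew for small $\eta$. Multiplying out (9) gives
$$
P_S(q_i)=\pi_S(\lambda_i)\Big(1-\eta\sum_{j\in S}\frac{L_j}{\lambda_i-\lambda_j}\Big)+\eta\,\pi_S'(\lambda_i)L_i+O(\eta^2),
$$
and therefore
$$
L_{S,i}=L_i-2\eta\sum_{j\in S}\frac{L_j\times L_i}{\lambda_i-\lambda_j}+O(\eta^2).
$$
For $S\ne S'$ not containing $i$, take the dot square of $L_{S,i}-L_{S',i}$. This yields
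$$
L_{S,i}\cdot L_{S',i}=1-2\eta^2\,W\cdot W+O(\eta^3),\qquad
W=\sum_{j\in S\triangle S'}\pm\frac{L_j\times L_i}{\lambda_i-\lambda_j}.
$$
The dual part of $W\cdot W$ is a quadratic form in the independent parameters $1/(\lambda_i-\lambda_j)$. Its diagonal coefficients are the dual parts of $1-(L_i\cdot L_j)^2$. They are nonzero, because $L_i\cdot L_j$ has nonzero real and dual parts.

A generic choice of the $\lambda_i$ makes these finitely many forms nonzero simultaneously. All lines are then pairwise skew for small $\eta\ne0$. Apply Lemma 3 to the $k$-dimensional hypercube, which is $k$-regular and $k$-edge-connected. ∎

### C. Mobility under One-Way Sensing

Without symmetry, mobile frameworks can be exponentially smaller.

**Theorem 3.** *For $k\ge3$, the least number $N$ of agents in a mobile strongly $k$-connected framework in general position satisfies*
$$
4\,\frac{k-2}{k+1}\,\big(k-8\log(2k)\big)_+^2\ \le\ N\ \le\ 4k^2 .
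$$

*Proof. Upper bound.* We use the classical shearing grid of parallelograms. Index the agents by $(i,j)$, $1\le i,j\le2k$. Give agent $(i,j)$ the horizontal position $y_i+z_j\in\mathbb C$, with $y_i,z_j$ generic.

These positions are a generic linear image of distinct vertices of a cube, so no three are collinear. Generic heights then give general position.

If $i+j$ is even, let agent $(i,j)$ sense the rest of its row. Otherwise, let it sense the rest of its column. Keep the heights fixed, and move the horizontal positions along $y_i+e^{\mathrm it}z_j$. Every row rotates rigidly and every column translates. Let each agent's frame follow the row or column that it senses. This is a nontrivial motion preserving all measurements.

The agents form $4k$ groups of $k$ mutually sensing agents, one group per row or column. Each agent is sensed by all members of exactly one other group. The agents therefore correspond to the arcs of an orientation of $\mathcal K_{2k,2k}$ with all in-degrees and out-degrees equal to $k$.

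Every cut of this orientation has at least $2k$ arcs, half in each direction. Deleting fewer than $k$ agents leaves all groups nonempty and the orientation strongly connected. Thus the sensing graph is strongly $k$-connected.

*Lower bound.* Fix a continuous flex with $m\le N\le4k^2$. Put $k'=k-8\log(2k)$ and $\theta=(k-2)/(k+1)$, and assume $k'>0$.

Call a pair of agents a *hinge* if it lies in at least two bodies. For each hinge, join the bodies containing it by a path. Adjacent bodies have different rotations and satisfy (6) for their hinge.

This graph has at most $m\log m$ edges. Indeed, split any set of bodies that spans an edge according to Lemma 2, into parts of sizes $m_1,m_2$. By Lemma 2(2) and general position, all crossing edges at one body belong to the same hinge, so there are at most two. At most $2\min\{m_1,m_2\}\le F(m_1,m_2)$ edges cross, and induction gives the bound.

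Call an incidence $j\in B_a$ *good* if $j$ lies in no hinge contained in $B_a$. A hinge in $q\ge2$ bodies supplies $q-1$ edges and spoils at most $2q\le4(q-1)$ incidences. Let $r_j$ now count the good incidences at $j$. Lemma 1(3) gives
$$
\sum_j(r_j-1)\ge mk-4m\log m\ge mk'. \tag{10}
$$

Suppose that $B_a$ and $B_b$ are distinct bodies that are good at $j$. Then $B_a\cap B_b=\{j\}$ and $Q_a\ne Q_b$. Apply Lemma 2 to $\{a,b\}$. If $i\in B_a\setminus\{j\}$ and $l\in B_b\setminus\{j\}$ are linked, the triangle $ijl$ has constant sides. By Lemma 2(1), either $p_i-p_j\parallel n_a$ or $p_l-p_j\parallel n_b$.

At most one $l$ satisfies the second condition. At most one $i$ satisfies the first, and by Lemma 1(2) it is linked to at most one agent of $B_b\setminus\{j\}$. Hence at least $K_b-3\ge\theta K_b$ agents of $B_b\setminus B_a$ have $j$ as their only link in $B_a$.

For fixed $a$, these sets of agents are disjoint for different pairs $(j,b)$. Summing over $a$ gives
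$$
mN\ge\sum_j\ \sum_{b\text{ good at }j}(r_j-1)\,\theta K_b .
$$
For any $\mu>0$, we also have $m\mu\ge\sum_j\sum_{b\text{ good at }j}\mu/K_b$. Add the two inequalities. The arithmetic-geometric mean inequality, the bound $r\ge2\sqrt{r-1}$, and (10) give
$$
m(N+\mu)\ge\sum_{j:\,r_j\ge1}2r_j\sqrt{(r_j-1)\theta\mu}\ \ge\ 4\sqrt{\theta\mu}\;mk' .
$$
Taking $\mu=4\theta k'^2$ yields $N\ge4\theta k'^2$. ∎

## VI. Discussion

Firstly, Theorem 1 gives an exact design rule. For $N\ge50$, the least strong connectivity that guarantees (1) at every configuration in general position is
$$
\big\lfloor\sqrt{N/2}\big\rfloor+1 .
$$
Requiring mutual sensing does not lower this number. One step below it, Corollary 1 shows that (3) can report zero in the presence of arbitrarily large internal forces.

Secondly, mutual sensing makes it much easier to exclude continuous deformation. For large $N$, Theorem 2 shows that the connectivity needed in general position is the least $k$ with $k2^k>N$, which is $\log N-\log\log N+O(1)$. For $k\ge19$ and $2k^2\le N<k2^k$, every symmetric $k$-connected team in general position locally holds its shape. Yet some of these teams give wrong internal forces through (3).

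Finally, the restrictions on $k$ come from the estimates in the lower bounds. We have not determined the exact minimum in Theorem 1 for $k\le5$, in Theorem 2 for $k\le18$, or in Theorem 3 beyond its leading term.

## VII. Conclusion and Future Work

For teams of at least 50 agents in general position, we determined the connectivity at which any sensing graph can replace the complete graph in the range-nullspace relation of [1]. We also found the size of the smallest mobile $k$-connected framework in general position, exactly for mutual sensing with $k\ge19$ and asymptotically for one-way sensing. Natural next steps are the remaining small values of $k$ and planar grasps with no three agents collinear.
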